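# The Relative Stability of the Kernel Estimate: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $J_n=\int|f_n-f|$ be the $L_1$ error of a kernel estimate with kernel $K$ and smoothing factor $h$, computed from $n$ independent observations with density $f$ on $R^d$. We give a self-contained proof that

$$\sup_{h>0,\,f}P(|J_n-E(J_n)|>\varepsilon)\le 2\exp\left(-\frac{n\varepsilon^2}{16(\int|K|)^2}\right),\qquad \varepsilon>0 .$$

This is the main theorem of Devroye (1988), with 16 in place of 32. Exchanging one observation with an independent copy gives a recursion for the tail probabilities, and the recursion gives the bound. The proof uses no martingale, no conditional expectation and no moment generating function.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f$ on $R^d$, a number $h>0$, and an integrable function $K$ with $\int K=1$, the *kernel estimate* and its $L_1$ error are

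$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n=\int|f_n-f|,$$

where $K_h(x)=h^{-d}K(x/h)$. One calls the estimate *relatively stable* if $J_n/E(J_n)\to1$ in probability, and *strongly relatively stable* if this holds almost surely. Devroye (1988, Theorem 1) reduced both properties to lower bounds on $E(J_n)$, by means of an exponential inequality for $J_n-E(J_n)$ that is uniform in $f$ and $h$. His proof rests on the martingale inequality of Azuma (1967).

The standard proof today notes that moving one observation changes $J_n$ by at most $2\int|K|/n$, and then quotes the bounded difference inequality of McDiarmid (1989); see Devroye (1991) or Devroye and Lugosi (2001). The work lies in the quoted inequality. One forms the Doob martingale and bounds its increments, proves the lemma of Hoeffding (1963) on exponential moments, applies it conditionally $n$ times, and optimizes a parameter in Markov's inequality.

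There are other routes. Chatterjee (2005, Sect. 4.1; 2007) replaces the martingale by an exchangeable pair, and solves a differential inequality for the moment generating function. Steinke and Ullman (2017) bound the expected maximum of many independent copies by a stability argument from differential privacy. Kuszmaul (2025) obtains inequalities of Azuma's type from stopping times, a division into blocks, and a bound for sums of geometric variables.

We keep the observation about moving one point, and then work with the tail probability itself. If $Z$ is the centered error, measured in units of $2\int|K|/n$, a single symmetry shows that

$$\left(1+\frac tn\right)P(Z>t)\le P(Z>t-1).\tag{1}$$

An induction turns (1) into a Gaussian bound. The only estimate from calculus is $\log(1+u)\ge u/2$ on $[0,1]$, and there is no parameter to choose. The resulting constant 16 improves on Devroye's 32, although the longer argument of McDiarmid gives 2.

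Several ingredients are borrowed. The telescoping sum and the exchange of $X_i$ with its copy are those behind the covariance identity of Chatterjee (2008, Lemma 2.3). Bobkov, Götze and Houdré (2001) used a covariance representation to control truncated means of functions of Gaussian vectors. Arratia and Baxendale (2015, Lemma 2.1) derived and iterated a recursion of the form (1) for random variables that have a bounded size bias coupling. Our contribution is Lemma 1, which makes that recursion available for every function with bounded differences. We are not aware of an earlier proof along these lines.

## 2. Main Results

Devroye remarked that his inequality survives when $f$ is replaced by any integrable function in the definition of $J_n$, and when $\int K\ne1$. We include both extensions in the statement.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent random vectors in $R^d$. Let $K$ and $g$ be integrable functions with $\int|K|>0$, and put $J_n=\int|f_n-g|$. Then, for all $n\ge1$, $h>0$ and $\varepsilon>0$,*

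$$P(|J_n-E(J_n)|>\varepsilon)\le 2\exp\left(-\frac{n\varepsilon^2}{16(\int|K|)^2}\right).$$

The bound does not involve $h$, $g$ or the distribution of the data, so the choice $g=f$ gives the inequality of the Summary.

Two choices of $\varepsilon$ yield the stability results. First take $\varepsilon=\delta E(J_n)$ with $\delta>0$ fixed. The bound tends to zero if $\sqrt n\,E(J_n)\to\infty$. Next take $\varepsilon=c\sqrt{\log n/n}$ with $c>4\int|K|$. The bound is then summable in $n$, and the Borel–Cantelli lemma applies. This gives

**Theorem 2.** *Let $f$ be any density, $K$ any integrable kernel, and $h=h_n$ any sequence of positive numbers. Then*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\;|J_n-E(J_n)|\le4\int|K|\qquad\textit{almost surely.}$$

*The estimate is relatively stable if $\sqrt n\,E(J_n)\to\infty$, and strongly relatively stable if $\sqrt{n/\log n}\,E(J_n)\to\infty$.*

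## 3. A Lemma

We write $E(Y;A)$ for $E(YI_A)$. A function of $n$ arguments has *unit differences* if changing any one argument changes its value by at most 1.

**Lemma 1.** *Let $Z=F(X_1,\dots,X_n)$, where the $X_i$ are independent and $F$ is a measurable function with unit differences. If $E(Z)=0$, then for every real $t$,*

$$E(Z;\,Z>t)\le n\,P(t-1<Z\le t).$$

*Proof of Lemma 1.* Any two values of $F$ differ by at most $n$, so all the random variables below are bounded. Let $(X_1',\dots,X_n')$ be an independent copy of $(X_1,\dots,X_n)$. Replace either the first $i$ observations, or only the $i$-th, by their copies:

$$\begin{aligned}
Y_i&=F(X_1',\dots,X_{i-1}',X_i',X_{i+1},\dots,X_n),\\
Z_i&=F(X_1,\dots,X_{i-1},X_i',X_{i+1},\dots,X_n).
\end{aligned}$$

Put $Y_0=Z$ and $D_i=Y_{i-1}-Y_i$. Then $\sum_iD_i=Z-Y_n$, and $Y_n$ has mean zero and is independent of $Z$. Hence

$$E(Z;\,Z>t)=\sum_{i=1}^nE(D_i;\,Z>t).\tag{2}$$

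Now exchange $X_i$ and $X_i'$. This preserves the joint distribution of the $2n$ variables. It interchanges $Y_{i-1}$ with $Y_i$, and $Z$ with $Z_i$. Thus $D_i$ changes sign while $\max(Z,Z_i)$ stays the same, and so

$$E(D_i;\,\max(Z,Z_i)>t)=0 .$$

The event here is the disjoint union of $[Z>t]$ and $[Z\le t<Z_i]$. Since $|D_i|\le1$ and $Z\ge Z_i-1$,

$$E(D_i;\,Z>t)=-E(D_i;\,Z\le t<Z_i)\le P(t-1<Z\le t).$$

Insert this in (2). □

## 4. Proof of Theorem 1

The error $J_n$ is a bounded measurable function of the data. By the triangle inequality, moving one observation from $y$ to $y'$ changes it by at most

$$\frac1n\int|K_h(x-y)-K_h(x-y')|\,dx\le\frac2n\int|K| .$$

Therefore

$$Z=\frac{n\,(J_n-E(J_n))}{2\int|K|}$$

has unit differences and mean zero. In particular, $|Z|\le n$.

Let $p(t)=P(Z>t)$. By Lemma 1,

$$t\,p(t)\le E(Z;\,Z>t)\le n\,(p(t-1)-p(t)),$$

which is (1). For $0\le t\le n$ we have $1+t/n\ge e^{t/(2n)}$, and for $t>n$ we have $p(t)=0$. Hence

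$$p(t)\le e^{-t/(2n)}\,p(t-1),\qquad t\ge0.\tag{3}$$

It follows by induction that

$$p(t)\le e^{-t^2/(4n)},\qquad t\ge0.\tag{4}$$

Indeed, for $0\le t\le1$, (3) gives $p(t)\le e^{-t/(2n)}\le e^{-t^2/(4n)}$. If (4) holds at $t-1\ge0$, then by (3) it holds at $t$, because $2t+(t-1)^2\ge t^2$.

The same argument applies to $-Z$. Add the two bounds and take $t=n\varepsilon/(2\int|K|)$. □

## 5. Data-Based Smoothing Factors

Our Theorem 1, like Devroye's, concerns a nonrandom $h$. It cannot be extended to an arbitrary smoothing factor $H$ computed from the data, even if $H$ stays in a fixed interval.

To see this, let $f$ and $K$ be the uniform densities on $[0,1]$ and $[-\frac12,\frac12]$. Put $H=\frac12$ if $X_1\le\frac12$, and $H=1$ otherwise. For fixed $h\le1$ we have $\int|f*K_h-f|=h/2$, while $E\int|f_n-f*K_h|\to0$ by the law of large numbers and bounded convergence. The error of the estimate that uses $H$ therefore satisfies $E|J_n-H/2|\to0$, and so $|J_n-E(J_n)|\to\frac18$ in probability.

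The example, with $[a,b]=[\frac12,1]$, also shows that the extension to random $H$ in Theorem 6 of Devroye (1988) needs a further hypothesis. His results for nonrandom $h$ are not affected.
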